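# A Theoretical Understanding of How Self-Correction Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained on the correctness of their final answers start to retract and repair their own steps. Existing theory mostly shows that such behavior can be represented, or copied from a teacher. We prove that it can be learned in polynomial time from the model's own attempts.

We give an autoregressive model an erase action and train its output layer on tasks of mixed lengths, each with one accepted solution and only accept/reject feedback. For any problem distribution and any hidden features with bounded one-step odds, training matches the best self-correcting output layer, up to an arbitrarily small additive error and failure probability. The initial success probability may be exponentially small, and no accurate generator or critic needs to exist.

For a critic with persistent random errors, the trained policy attains the optimal token exponent among all search procedures, with no verifier at test time. Self-correction is learnable in polynomial time when the critic's information per step exceeds the generator's entropy per step. Below this threshold, every procedure needs exponentially many tokens.

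## 1 Introduction

> "To err and not to mend it: that is what is called an error." – *Analects*, Book 15

Prompting a model to review its reasoning often fails to help [1], while reinforcement learning on its own attempts can produce reliable self-correction [2, 3]. Wang et al. [4] asked where this ability comes from. They connected it to alignment by constructing a transformer that takes a gradient step on a Plackett–Luce (PL) ranking loss in context. Their construction does not show that training finds a self-corrector, that repeated corrections reach the right answer, or how good the critic must be.

These questions are hardest on long problems. A model that errs at a constant rate almost never completes a long solution, so it almost never sees a reward. Its self-criticism is unreliable too, and asking it again returns the same mistaken verdict.

We show that ranking losses resolve both difficulties. For a model that can erase its last step, the expected work wasted on corrections is *exactly* a sum of PL odds (Proposition 3.1). This suggests a training rule: after a successful attempt, prefer the prefixes that survived to the drafts that were erased. Our main result (Theorem 3.2) is that this rule competes with the best output layer, from any initialization, in polynomial time. The trained model can then be run without external feedback (Corollary 3.3).

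Finally, we apply the theorem to a synthetic task whose limits can be computed (Theorems 4.1 and 4.2). For example, let each step be a fair binary choice, and let the critic judge each draft correctly with probability $q\ge 1/2$.

- For $q$ above about $85.4\%$, the trained model needs linearly many tokens.
- Between about $77.7\%$ and $85.4\%$, it needs polynomially many, with the best possible exponent.
- Below that range, every procedure needs exponentially many.

Best-of-$N$ sampling needs exponentially many tokens in all three cases.

## 2 Formulation

### 2.1 Self-correction as Writing and Erasing

The model holds a *draft*, a string over a finite alphabet $\Sigma$ of reasoning steps. It can append a step, erase the last step, or submit a finished draft. An erase action of this kind appears in [5]. Unlike in [4], erased text leaves the context. The model has no separate critic: its decision to erase plays that role.

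### 2.2 Theoretical Setup

#### 2.2.1 Reasoning Task

A problem $x$, drawn from an arbitrary distribution, has a solution $y^*\in\Sigma^H$. The *task* $(x,h)$ asks for its first $h$ steps. For training, $h=H$ with probability $1/2$, and otherwise $h$ is uniform on $\{1,\dots,H\}$, independently of $x$.

An episode starts at the empty draft. At a draft $u$, the model may erase or append. It appends a step $a\in\Sigma$ if $|u|<h$, and the symbol $\mathsf{end}$ if $|u|=h$. Erasing the empty draft leaves it unchanged.

A string $u\,\mathsf{end}$ is a *submission*. If $u=y^*_{\le h}$, it is accepted and the episode stops. Otherwise it is rejected and the state returns to $u$. This is the only feedback.

Drafts and submissions are the *nodes* of a tree. A node $v$ is *withdrawn* when the model erases at $v$ or when $v$ is rejected. Fix $M\ge1$, and set $w(v)=1$ for drafts and $w(v)=M$ for submissions. The *waste* of an episode is
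$$C=\#\{\text{erasures}\}+M\cdot\#\{\text{rejections}\}.$$
Counting each action as a token, an episode uses at most $h+1+2C$ tokens.

#### 2.2.2 Transformer Model

The policy is a softmax over the available actions. We normalize the erase logit to $0$. Appending $a$ has logit
$$\ell_\theta(u,a)=b(x,u,a)+\langle\theta,\phi(x,u,a)\rangle .$$
The functions $b$ and $\phi$ are arbitrary, with $\|\phi\|\le1$, and do not depend on $h$. A step with $b=-\infty$ is deleted from the tree. The parameter $\theta$ lies in a compact convex set $\Theta$ of diameter $R$. This covers training the output layer of any transformer.

We assume that **one-step odds are bounded** by some $\Gamma\ge1$. For every $\theta\in\Theta$, task and draft $u$,
$$\sum_{a\text{ available}}e^{\ell_\theta(u,a)}\le\Gamma,\qquad e^{\ell_\theta(u,a)}\ge 1/\Gamma\ \text{ whenever } ua\text{ is a prefix of }y^*_{\le h}\mathsf{end}. \tag{1}$$
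Condition (1) allows the probability of solving a task without corrections to be $e^{-\Omega(H)}$ for every $\theta$.

#### 2.2.3 Alignment Model

The *score* of a node is the sum of the logits along it:
$$s_\theta(v)=\sum_{t=1}^{|v|}\ell_\theta(v_{<t},v_t).$$
Write $\gamma_0,\dots,\gamma_{h+1}$ for the prefixes of $y^*_{\le h}\mathsf{end}$. Let $\mathcal U_k$ be the set of nodes that do not begin with $\gamma_k$. Define
$$P_k(\theta)=\frac{e^{s_\theta(\gamma_k)}}{e^{s_\theta(\gamma_k)}+\sum_{v\in\mathcal U_k}w(v)e^{s_\theta(v)}}.$$
This is the PL probability that $\gamma_k$ outranks every node that has made less progress, with the scores of wrong submissions raised by $\log M$.

## 3 Main Results

All proofs are in the appendices.

### 3.1 A Simple Case: Unlimited Attempts

*Phase* $k$ of an episode runs from the first visit to $\gamma_{k-1}$ to the first visit to $\gamma_k$. Let $N_k(v)$ count the withdrawals of $v$ in that phase.

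**Proposition 3.1.** *For every task and every $v\in\mathcal U_k$,*
$$\mathbb E_\theta N_k(v)=e^{s_\theta(v)-s_\theta(\gamma_k)}. \tag{2}$$
*Hence the expected waste is*
$$J_{x,h}(\theta):=\mathbb E_\theta C=\sum_{k=1}^{h+1}\Big(\frac1{P_k(\theta)}-1\Big),$$
*and it is a log-convex function of $\theta$.*

Identity (2) is a form of the classical link between random walks and electrical networks [6]. Here it says that correcting oneself quickly and ranking one's drafts well are the same objective, and that this objective has no spurious local minimum.

Convexity does not yet give an efficient learner. The objective has exponentially many terms, and one episode of the initial policy can take exponential time. Both obstacles remain even if the solutions are revealed.

### 3.2 Extension to Polynomial-Time Training

Fix a budget $K$, a step size $\eta$, an exponent $\rho\in(0,1]$ and any $\theta_1\in\Theta$. For $t=1,\dots,n$:

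1. Draw a fresh task and run $\theta_t$ once. Abort if the waste exceeds $K$.
2. If the episode is aborted or $C=0$, set $g_t=0$. Otherwise set
$$g_t=C^{\rho-1}\sum_{k,v}w(v)N_k(v)\,\nabla_\theta\big(s_\theta(\gamma_k)-s_\theta(v)\big). \tag{3}$$
3. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta g_t$ onto $\Theta$.

Output a uniformly random iterate $\hat\theta$ from $\theta_1,\dots,\theta_n$.

Everything in (3) is read from the model's own successful transcript. The update is a Bradley–Terry step in the style of DPO [7], with the current model as reference. Each withdrawn node loses to the next new prefix of the accepted answer. For $\rho=1$ and $K=\infty$, identity (2) shows that its mean is the exact policy gradient $-\nabla J_{x,h}$.

The benchmark is
$$\mathrm{OPT}=\min_{\theta\in\Theta}\ \mathbb E_{x,h}\big[J_{x,h}(\theta)^\rho\big].$$
For $\rho=1$ this is the least expected waste in the class. A smaller $\rho$ tolerates a heavy tail of hard problems.

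**Theorem 3.2 (Self-correction is learnable).** *There is an absolute constant $c$ with the following property. Assume (1), let $\varepsilon,\delta\in(0,1)$, and let $U\ge\mathrm{OPT}$. Choose*
$$K=M\Big(\frac{2\Gamma H(U+1)}{\delta}\Big)^{c/\rho^2},\quad G=2(H+1)K^\rho,\quad n=\Big\lceil\frac{R^2G^2}{\varepsilon^2}\Big\rceil,\quad \eta=\frac{R}{G\sqrt n}.$$
*Then the waste of $\hat\theta$ on a fresh task satisfies*
$$\mathbb E\big[C^\rho\,\mathbf 1\{C\le K\}\big]\le\mathrm{OPT}+\varepsilon,\qquad \Pr(C>K\mid h)\le\delta\quad\text{for every }h\le H.$$
*Both statements include the randomness of training. Training generates $O(n(H+K))$ tokens. For fixed $\rho$, this is polynomial in $H,\Gamma,R,M,U,1/\varepsilon$ and $1/\delta$.*

**Corollary 3.3 (Intrinsic self-correction).** *Run $\hat\theta$ on a fresh task of length $H$ with no verifier, and stop at its first submission. With probability at least*
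$$1-\delta-2(\mathrm{OPT}+\varepsilon)/M^\rho,$$
*the submission is correct and at most $H+1+2M$ tokens are used.*

For example, take $\rho=1$ and suppose some policy averages $W$ erasures and $\beta$ rejections. With $M=(W+1)/\delta$, the trained model fails with probability at most $2\beta+3\delta$.

The theorem has three consequences.

1. **The critic needs no labels of its own.** Accepted answers and the drafts erased on the way to them are enough.
2. **Learning is not limited to what the initial model can sample.** Its success probability does not appear in the bounds. Mixed lengths supply a curriculum without any schedule.
3. **The model need never become accurate.** The best policy may write wrong steps and erase right ones at constant rates, and its errors may be correlated in any way.

**Relation to Previous Theoretical Analyses.** To our knowledge, this is the first polynomial-time guarantee for learning to self-correct that competes with the best policy in a class without assuming realizability.

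- **Origin: construction or imitation vs. self-training.** The results of [4, 8] construct weights. Those of [9, 10] train a transformer to reproduce a prescribed policy-improvement algorithm. Here there is no teacher.
- **Scope: particular tasks vs. arbitrary features.** The analyses in [11, 12] study outcome rewards on specific synthetic tasks and identify the importance of easy problems. Our theorem covers every problem distribution in the setup above, though it trains only the output layer.
- **Critic: given vs. learned.** Backtracking samplers [13, 14] assume a sufficiently accurate value function. We learn the scores, and compete with the best available ones.

## 4 Verification on a Synthetic Task

We now compute what the theorem yields when critic quality can be varied.

**Setup.** Fix a language model $\pi$ over $\Sigma$, with $|\Sigma|\ge2$ and all next-step probabilities at least $p_0>0$. Draw $y^*\sim\pi$. Fix two distributions $P,Q$ with full support on a finite set of verdicts.

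Each draft $u$ carries a verdict $r(u)$, distributed as $P$ if $u$ is a prefix of $y^*$ and as $Q$ otherwise. A finished draft also has a closing review $r_1(u),\dots,r_m(u)$, each entry with the same law as $r(u)$. All verdicts are independent given $y^*$. They are drawn **once per problem**, so rewriting a draft reproduces the same mistakes.

Let $\lambda(r)=\log(P(r)/Q(r))$ and $B\ge\max_r|\lambda(r)|$. The trainable logits are
$$\ell_\theta(u,a)=\theta_0\log\pi(a\mid u)+\theta_{r(u)},\qquad \ell_\theta(u,\mathsf{end})=\sum_{i=1}^m\theta'_{r_i(u)},$$
with $\theta_0\in[0,1]$ and all verdict weights in $[-B,B]$. The learner is not told which verdicts are favorable.

The relevant quantities are the Rényi entropy and divergence,
$$\mathrm{Ent}_\alpha(p)=\frac{\log\sum_a p(a)^\alpha}{1-\alpha},\qquad D_\alpha=-\frac{\log\sum_rP(r)^\alpha Q(r)^{1-\alpha}}{1-\alpha}.$$
At $\alpha=1$ they become the Shannon entropy and $\mathrm{KL}(P\|Q)$. Constants and polynomial degrees in this section may depend on $\pi,P,Q,B,\alpha$.

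**Theorem 4.1 (What training achieves).** *Let $\alpha\in[1/2,1)$ satisfy $\sup_u\mathrm{Ent}_\alpha(\pi(\cdot\mid u))<D_\alpha$. Take $\rho=(1-\alpha)/\alpha$, a suitable $M$, and a suitable review length $m=O(\log(2H/\delta))$. Then training uses $\mathrm{poly}(H/\delta)$ tokens. With probability at least $1-\delta$, the trained policy, run with no verifier, submits $y^*$ within*
$$O\big((H/\delta)^{\alpha/(1-\alpha)}\big)\ \text{tokens}.$$

For the converse, a *search procedure* is any randomized algorithm that knows $\pi,P,Q$ and has unlimited memory and computation. At unit cost, it may extend any draft it has already written by one step and see the new verdict. It is also told exactly whether each draft of length $H$ is correct, which subsumes the review.

**Theorem 4.2 (What no procedure can beat).** *Suppose every $\pi(\cdot\mid u)$ is a permutation of one vector $p$. Fix $\epsilon>0$ and let $H\to\infty$.*

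*(a) If $\mathrm{Ent}_1(p)>D_1$, a search procedure with cost at most $e^{(\mathrm{Ent}_1(p)-D_1-\epsilon)H}$ writes $y^*$ with probability $o(1)$.*

*(b) If $\mathrm{Ent}_1(p)<D_1$, there is a unique $\alpha_*\in(0,1)$ with $\mathrm{Ent}_{\alpha_*}(p)=D_{\alpha_*}$, and $\mathrm{Ent}_\alpha(p)<D_\alpha$ for all $\alpha\in(\alpha_*,1)$. A search procedure that writes at most $H^{\alpha_*/(1-\alpha_*)-\epsilon}$ drafts of each length writes $y^*$ with probability $o(1)$.*

**Critic quality sets the cost.** Writing the answer already costs $H$. For a fixed failure probability, the two theorems therefore give:

| Critic | Trained policy | Any procedure needs |
|---|---|---|
| $D_{1/2}>\mathrm{Ent}_{1/2}$ | $O(H)$ | $H$ |
| $D_1>\mathrm{Ent}_1$ and $D_{1/2}\le\mathrm{Ent}_{1/2}$ | $O(H^{\alpha_*/(1-\alpha_*)+\epsilon})$ | $H^{\alpha_*/(1-\alpha_*)-\epsilon}$ |
| $D_1<\mathrm{Ent}_1$ | – | $e^{\Omega(H)}$ |

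**Erasing matters.** One pass succeeds with probability at most $(\max_ap(a))^H$, whatever the critic. So best-of-$N$ needs exponential $N$. By part (b), a beam search of fixed width needs $H^{1+\alpha_*/(1-\alpha_*)-\epsilon}$ tokens, polynomially more than the trained policy.

These thresholds and exponents are analogues of the capacity, cutoff rate and Pareto exponent of sequential decoding [15, 16, 17]. The proof of Theorem 4.2 adapts the burst argument of Jacobs and Berlekamp [16]. The new point is that a generic training rule reaches these limits from accept/reject feedback.

## 5 Conclusion

The cost of self-correction is a PL ranking objective, and a model can minimize it in polynomial time using its own successful attempts. On the synthetic task, this gives the optimal token exponent throughout the regime above the information threshold.

The theory has limits. It uses fixed features, one accepted step sequence per problem, and training tasks of all lengths. Appendix C relaxes the first restriction for sample complexity and shows that the other two cannot simply be dropped. The polynomial degrees in the training bound are large. The guarantee concerns update (3), and we make no claim about REINFORCE with aborted episodes.

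## References

[1] J. Huang et al. Large language models cannot self-correct reasoning yet. ICLR 2024.

[2] A. Kumar et al. Training language models to self-correct via reinforcement learning. ICLR 2025.

[3] DeepSeek-AI. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. 2025.

[4] Y. Wang, Y. Wu, Z. Wei, S. Jegelka, Y. Wang. A theoretical understanding of self-correction through in-context alignment. NeurIPS 2024.

[5] C. Cundy, S. Ermon. SequenceMatch: Imitation learning for autoregressive sequence modelling with backtracking. ICLR 2024.

[6] P. Doyle, J. L. Snell. *Random Walks and Electric Networks*. 1984.

[7] R. Rafailov et al. Direct preference optimization. NeurIPS 2023.

[8] B. Huang et al. Sample complexity and representation ability of test-time scaling paradigms. arXiv:2506.05295.

[9] T. Yu et al. Provable and practical in-context policy optimization for self-improvement. arXiv:2603.01335.

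[10] H. Liang, L. Lai. Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755.

[11] Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158.

[12] Y. Huang et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872.

[13] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

[14] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. 2025.

[15] R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 1963.

[16] I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory*, 1967.

[17] E. Arıkan, N. Merhav. Joint source-channel coding and guessing with application to sequential decoding. *IEEE Trans. Inf. Theory*, 1998.

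[18] L. Orseau, M. Hutter, L. Lelis. Levin tree search with context models. IJCAI 2023.

[19] H. Daumé III, D. Marcu. Learning as search optimization. ICML 2005.

[20] S. Jabbari Arfaee, S. Zilles, R. Holte. Learning heuristic functions for large state spaces. *Artificial Intelligence*, 2011.

[21] E. Zelikman et al. STaR: Bootstrapping reasoning with reasoning. NeurIPS 2022.

[22] S. Shalev-Shwartz, A. Shashua. From reasoning to super-intelligence: A search-theoretic perspective. 2025.

[23] A. Huang et al. Self-improvement in language models: The sharpening mechanism. ICLR 2025.

[24] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT 2025.

[25] Z. Zhao et al. The two-stage decision-sampling hypothesis. arXiv:2601.01580.

[26] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

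[27] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

# Appendix

## A Additional Related Work

**Learning to search.** The closest idea is due to Orseau, Hutter and Lelis [18]. They show that an upper bound on the cost of Levin tree search is convex for product-of-experts policies, and optimize it over solved instances. Our objective is the exact cost of the model's own sampling, and our guarantee includes the time needed to get hard instances solved. Ranking good search nodes above bad ones appears in [19], and training on instances solved within a budget appears in [20, 21]. The learner of [22] acquires backtracking from reference chains of thought, under learnability assumptions on generation and backtracking.

**Self-improvement.** The guarantees for sharpening in [23] largely depend on the base model's coverage of good responses. Foster et al. [24] replace sequence-level by token-level coverage, using explicit exploration and a realizability assumption. Zhao et al. [25] explain reflection through the way rewards distribute gradients between sampling and deciding.

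**Persistent noise.** The verdict model of Section 4 is a planted-path model of the kind studied in [26].

## B Proofs

We write $\mathbb E[X;F]$ for $\mathbb E[X\mathbf 1_F]$.

### B.1 Proof of Proposition 3.1

The tree is finite and the accepted submission is reachable from every node, so all expectations are finite. Fix $k$. At each visit to a draft $u\in\mathcal U_k$, appending $a$ is $e^{\ell_\theta(u,a)}$ times as likely as erasing. Hence
$$\mathbb E\,\#\{\text{moves }u\to ua\text{ in phase }k\}=e^{\ell_\theta(u,a)}\,\mathbb EN_k(u). \tag{4}$$

Without its last move, phase $k$ is a closed walk in the tree $\mathcal U_k$. It therefore crosses each edge equally often in both directions. So for $ua\in\mathcal U_k$, the left side of (4) is $\mathbb EN_k(ua)$. Induction from the root gives
$$\mathbb EN_k(v)=e^{s_\theta(v)}\,\mathbb EN_k(\gamma_0).$$

The move $\gamma_{k-1}\to\gamma_k$ occurs exactly once in the phase, so (4) also gives $1=e^{s_\theta(\gamma_k)}\mathbb EN_k(\gamma_0)$. This proves (2).

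Summing with weights $w(v)$ gives the formula for $J_{x,h}$. It is a positive combination of exponentials of affine functions, hence log-convex. ∎

### B.2 Proof of Theorem 3.2 and Corollary 3.3

The proof has two parts. Lemma B.1 shows that the update reduces the waste of the episodes that finish, despite the bias from aborting. Lemma B.2 shows that if finished episodes are cheap at every length, then almost all episodes finish. Throughout, $C$ is the waste of the episode run to completion.

Let $\theta^*$ attain OPT. We have $\|\nabla s_\theta(v)\|\le H+1$ and $\sum_{k,v}w(v)N_k(v)=C$, so $\|g_t\|\le G$. As in [27], projection gives
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\langle g_t,\theta^*-\theta_t\rangle+\eta^2G^2 .$$
Summing over $t$,
$$\frac1n\sum_{t=1}^n\langle g_t,\theta^*-\theta_t\rangle\le\frac{RG}{\sqrt n}\le\varepsilon.$$
Take expectations and apply Lemma B.1 conditionally on $\theta_t$ and the task. This yields $\mathbb E[C^\rho;C\le K]\le\mathrm{OPT}+\varepsilon$ for $\hat\theta$.

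Let $C_h$ be the waste on task $(x,h)$. Each length has probability at least $1/(2H)$, so
$$\mathbb E_{\hat\theta,x}\sum_{h=1}^H\mathbb E\big[C_h^\rho;C_h\le K\mid\hat\theta,x\big]\le2H(U+1).$$
Put $\xi=\delta/4$ and $A=2H(U+1)/\xi$. By Markov's inequality, the sum exceeds $A$ with probability at most $\xi$. Otherwise Lemma B.2 applies, because its lower bound on $K$ holds for a large enough absolute constant $c$. Thus $\Pr(C_h>K)\le4\xi=\delta$, which proves the theorem.

For the corollary, length $H$ has probability at least $1/2$, so
$$\Pr(C_H\ge M)\le\Pr(C_H>K)+M^{-\rho}\,\mathbb E[C_H^\rho;C_H\le K]\le\delta+\frac{2(\mathrm{OPT}+\varepsilon)}{M^\rho}.$$
An episode with $C_H<M$ has no rejection. It coincides with the run that has no verifier. ∎

**Lemma B.1 (Aborting does not mislead the update).** *Fix a task and $\theta,\theta^*\in\Theta$. The update $g$ computed from an episode of $\theta$ satisfies*
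$$\rho\,\mathbb E\langle g,\theta^*-\theta\rangle\ge\mathbb E[C^\rho;C\le K]-J_{x,h}(\theta^*)^\rho .$$

*Proof.* Let $\Delta=s_{\theta^*}-s_\theta$. On the completed episode, define
$$Y=\sum_{k,v}w(v)N_k(v)\,e^{\Delta(v)-\Delta(\gamma_k)} .$$
By (2), $\mathbb E_\theta Y=J_{x,h}(\theta^*)$.

Suppose $0<C\le K$. The weights $w(v)N_k(v)/C$ sum to one, and scores are affine in $\theta$. Jensen's inequality gives
$$\langle g,\theta^*-\theta\rangle=C^\rho\sum_{k,v}\frac{w(v)N_k(v)}C\big(\Delta(\gamma_k)-\Delta(v)\big)\ge C^\rho\log\frac CY.$$
Multiplying by $\rho$ and using $\log z\ge1-1/z$ with $z=(C/Y)^\rho$, we obtain $\rho\langle g,\theta^*-\theta\rangle\ge C^\rho-Y^\rho$.

In every other case $g=0$. So on all episodes,
$$\rho\langle g,\theta^*-\theta\rangle\ge C^\rho\mathbf 1\{C\le K\}-Y^\rho.$$
Take expectations and use $\mathbb EY^\rho\le(\mathbb EY)^\rho$. ∎

**Lemma B.2 (Failure cannot appear abruptly).** *Fix $x$, $\theta\in\Theta$, $A\ge1$ and $\xi\in(0,1/4]$. Define*
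$$L=(8A)^{1/\rho},\qquad S=50H^2\Gamma^2L,\qquad z=(9\Gamma AS/\xi)^{1/\rho},\qquad \bar T=2Sz/\xi .$$
*Suppose $K\ge2\Gamma M\bar T/\xi$ and $\sum_{h=1}^H\mathbb E[C_h^\rho;C_h\le K]\le A$. Then $\Pr(C_h>K)\le3\xi$ for every $h$.*

*Proof.* **Step 1: remove the rejections.** Let $T_h$ be the number of erasures in task $h$. Condition on the episode with its rejected submissions deleted. Each erasure of a wrong draft of length $h$ is preceded by a geometric number of rejections, with mean at most $\Gamma$. There are no other rejections. Hence
$$T_h\le C_h,\qquad \mathbb E[C_h\mid T_h]\le2\Gamma M\,T_h. \tag{5}$$

Put $K_0=K/(4\Gamma M)$, so that $K_0\ge2\bar T$. Given any value $T_h\le K_0$, Markov's inequality shows that $C_h\le K$ with probability at least $1/2$. Therefore the numbers $a_h=\mathbb E[T_h^\rho;T_h\le K_0]$ satisfy
$$\sum_{h=1}^Ha_h\le2A. \tag{6}$$

We prove by strong induction on $h$ that
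$$\Pr(T_h>\bar T)\le2\xi. \tag{7}$$
This suffices, since (5) then gives $\Pr(C_h>K)\le2\xi+2\Gamma M\bar T/K\le3\xi$. Assume (7) for all lengths below $h$.

**Step 2: correct drafts are not erased too often.** Suppose $h\ge2$. By induction, $\Pr(T_{h-1}\le K_0)\ge1/2$. By (6), $\Pr(L<T_{h-1}\le K_0)\le1/4$. So $\Pr(T_{h-1}\le L)\ge1/4$.

Fix $0\le j<k\le h-1$, and let $N$ count all erasures at $\gamma_j$ in task $h-1$. The walk must visit $\gamma_j$, and must be there again after each such erasure. By the strong Markov property, $N$ is geometric on $\{0,1,\dots\}$. By (2), its mean $\mu$ is at least $e^{s_\theta(\gamma_j)-s_\theta(\gamma_k)}$. Now
$$\frac14\le\Pr(N\le L)\le\frac{L+1}{\mu+1},$$
so $\mu\le8L$.

The nodes $\gamma_0,\dots,\gamma_{h-1}$ and their scores are the same in tasks $h-1$ and $h$. In task $h$, each of the last two correct moves has odds at least $1/\Gamma$. Hence, in task $h$,
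$$e^{s_\theta(\gamma_j)-s_\theta(\gamma_k)}\le8\Gamma^2L\qquad(0\le j<k\le h+1).$$
For $h=1$ this follows directly from (1). There are at most $3H^2$ such pairs. By (2), the expected number of erasures at correct drafts is at most $24H^2\Gamma^2L$.

Cut the episode into *sojourns*. A sojourn at $\gamma_j$ consists of zero or more excursions into wrong extensions of $\gamma_j$, followed by an exit. The exit either erases at $\gamma_j$ or moves to $\gamma_{j+1}$. The number $\nu$ of sojourns is at most $h+1$ plus twice the number of erasures at correct drafts. Thus $\mathbb E\nu\le S$.

Successive decisions at $\gamma_j$ are i.i.d., so the type of exit is independent of the excursions before it. Given the sequence of exits, the contents of the sojourns are therefore independent, with laws depending only on $j$ and the task.

**Step 3: wrong branches do not trap the walk.** Let $Z_{j,i}$ be the number of erasures of wrong drafts in one sojourn at $\gamma_j$ in task $i$. We have $Z_{i,i}=0$.

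For $j<i<h$, write $T_i=Z+T'$, where $Z$ counts the erasures of wrong drafts in the first sojourn at $\gamma_j$. That sojourn always occurs. So $Z$ has the law of $Z_{j,i}$ and is independent of $T'$. By induction, $\Pr(T'\le\bar T)\ge1/2$. Since $z+\bar T\le K_0$,
$$\mathbb E[Z_{j,i}^\rho;Z_{j,i}\le z]\le2a_i. \tag{8}$$

We now couple the different lengths, ignoring rejections. For $i>j$, a sojourn in task $i+1$ is obtained from one in task $i$ as follows. Before each erasure of a wrong draft $u$ of length $i$, insert an independent geometric number of pairs "append a step, erase it". The mean of this number is $\sum_{a\in\Sigma}e^{\ell_\theta(u,a)}\le\Gamma$. Under this coupling,
$$\mathbb E[Z_{j,i+1}\mid Z_{j,i}]\le2\Gamma Z_{j,i}.$$
Also $\mathbb EZ_{j,j+1}\le\Gamma$.

Apply Markov's inequality to $\rho$-th powers, then Jensen's inequality, (8) and (6). For $j<h$,
$$\begin{aligned}\Pr(Z_{j,h}>z)&\le\Pr(Z_{j,j+1}>z)+\sum_{i=j+1}^{h-1}\Pr(Z_{j,i}\le z<Z_{j,i+1})\\&\le z^{-\rho}\Big(\Gamma+2\Gamma\sum_{i<h}2a_i\Big)\le9\Gamma Az^{-\rho}=\frac{\xi}{S} .\end{aligned}$$

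**Step 4: close the induction.** In task $h$, some sojourn has more than $z$ erasures of wrong drafts with probability at most $(\xi/S)\,\mathbb E\nu\le\xi$. Also $\Pr(\nu>S/\xi)\le\xi$. Outside these two events, $T_h\le\nu(1+z)\le\bar T$. This proves (7). ∎

### B.3 Proof of Theorem 4.1

Define
$$\chi=\sum_rP(r)^\alpha Q(r)^{1-\alpha},\qquad \zeta=\chi\,\sup_u\sum_a\pi(a\mid u)^\alpha .$$
The hypothesis says that $\zeta<1$, and hence $\chi<1$. Given $M>1$, take $m=\lceil\log M/\log(1/\chi)\rceil$, so that $M\chi^m\le1$.

We bound OPT using the parameter with $\theta_0=\alpha$ and $\theta_r=\theta'_r=\alpha\lambda(r)$. Its score $s$ is a tempered version of Fano's metric [15]. Since $\alpha\rho=1-\alpha$,
$$\mathbb E_Qe^{\alpha\lambda}=\mathbb E_Pe^{-\rho\alpha\lambda}=\chi.$$

Group the nodes by their longest correct prefix. Identity (2) gives
$$J_{x,h}=\sum_{0\le j<k\le h+1}e^{s(\gamma_j)-s(\gamma_k)}(1+W_j),$$
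where $W_j$ sums $w(v)e^{s(v)-s(\gamma_j)}$ over the wrong nodes whose longest correct prefix is $\gamma_j$.

Let $\mathcal F$ be generated by $y^*$ and the verdicts and reviews of correct drafts. For a wrong draft of length $j+d$, the difference $s(v)-s(\gamma_j)$ involves $r(\gamma_j)$ and $d-1$ independent verdicts with law $Q$. So these drafts contribute at most $e^B\zeta^d/\chi$ to $\mathbb E[W_j\mid\mathcal F]$. Wrong submissions contribute $M\chi^m\le1$ times as much as the drafts of length $h$. Therefore
$$\mathbb E[W_j\mid\mathcal F]\le\bar W:=\frac{2e^B}{\chi(1-\zeta)}.$$

Along the correct path, conditioning on one step at a time gives
$$\mathbb Ee^{\rho(s(\gamma_j)-s(\gamma_k))}\le\zeta^{k-j}\qquad(j\le k\le h).$$
The final move to $\gamma_{h+1}$ contributes a further factor $\chi^m\le1$. Conditional Jensen and subadditivity of $t\mapsto t^\rho$ now give
$$\mathbb E_xJ_{x,h}^\rho\le(1+\bar W)\sum_{0\le j<k\le h+1}\zeta^{k-j-1}\le c_1H,$$
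where $c_1$ does not depend on $H$ or $M$.

Set $U=c_1H$, $\varepsilon=1/2$ and $M=(4(U+1)/\delta)^{1/\rho}$. Condition (1) holds with
$$\Gamma=\max\{|\Sigma|e^B,\ e^B/p_0,\ e^{Bm}\}=\mathrm{poly}(H/\delta).$$
After rescaling the features to norm at most one, $R=O(m)$. Apply Theorem 3.2 and Corollary 3.3 with $\delta/2$ in place of $\delta$. ∎

### B.4 Proof of Theorem 4.2

Write $y_j=y^*_{\le j}$. The variables
$$X_t=-\log\pi(y^*_t\mid y_{t-1})-\lambda(r(y_t))$$
are bounded and i.i.d., with mean $\mathrm{Ent}_1(p)-D_1$. Their cumulant generating function is
$$\Lambda(\tau)=\log\mathbb Ee^{\tau X_1}=\tau\big(\mathrm{Ent}_{1-\tau}(p)-D_{1-\tau}\big).$$

Call the window $(j,j+d]$ *$N$-fast* if $y_{j+d}$ is among the first $N$ drafts of length $j+d$ extending $y_j$ that the procedure writes. Let $\mathcal G_j$ be generated by the procedure's coins, by $y_j$, and by the verdicts of all drafts that do not strictly extend $y_j$. The event that the window is $N$-fast belongs to $\mathcal G_{j+d}$. We claim that, for every real $u$,
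$$\Pr(N\text{-fast}\mid\mathcal G_j)\le\Pr(X_1+\dots+X_d<u)+Ne^{-u}. \tag{9}$$

To prove this, condition on $\mathcal G_j$. Let $\mathbb E_0$ refer to a reference experiment in which all strict extensions of $y_j$ have verdict law $Q$ and every full answer is declared wrong. For an extension $v$ of length $j+d$, let $F_v$ be the event that $v$ is among the first $N$ such drafts written. Define
$$I(v)=\pi(v\mid y_j)\prod_{t=j+1}^{j+d}e^{\lambda(r(v_{\le t}))}.$$

Before $v$ is written, none of its extensions is written. So if $y_{j+d}=v$, the real and reference experiments differ up to that time only in the laws of the $d$ verdicts along $v$. Moreover $I(y_{j+d})=\exp(-\sum_{t=j+1}^{j+d}X_t)$. A change of measure gives
$$\Pr\Big(N\text{-fast},\ \sum_{t=j+1}^{j+d}X_t\ge u\ \Big|\ \mathcal G_j\Big)=\sum_v\mathbb E_0\big[I(v);\,F_v,\ I(v)\le e^{-u}\big]\le Ne^{-u},$$
because at most $N$ of the events $F_v$ occur. The variables $X_t$ with $t>j$ are independent of $\mathcal G_j$, so (9) follows.

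**Part (a).** Apply (9) with $j=0$, $d=H$, $u=H(\mathbb EX_1-\epsilon/2)$ and $N$ equal to the budget. The first term vanishes by the law of large numbers. The second is at most $e^{-\epsilon H/2}$.

**Part (b).** The function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda'(0)<0$ and $\Lambda(1)=\log|\Sigma|>0$. So it has a unique zero $\tau_*\in(0,1)$, is negative on $(0,\tau_*)$, and has slope $\mu=\Lambda'(\tau_*)>0$ there. This proves the claims about $\alpha_*=1-\tau_*$.

Cramér's theorem for bounded i.i.d. variables gives
$$\Pr(X_1+\dots+X_d\ge d\mu)=\exp\big(-d(\tau_*\mu-\Lambda(\tau_*))+o(d)\big)=e^{-\tau_*d\mu+o(d)}.$$
For a small $\epsilon'>0$, take
$$d=\Big\lfloor\frac{(1-\epsilon')\log H}{\tau_*\mu}\Big\rfloor,\qquad u=d\mu,\qquad N=\lfloor e^{(\alpha_*-\epsilon')u}\rfloor .$$
Then $Ne^{-u}\le e^{-(\tau_*+\epsilon')u}$. By (9), each of $\lfloor H/d\rfloor$ consecutive windows fails to be $N$-fast with conditional probability at least $H^{-1+\epsilon'-o(1)}$. So all of them are $N$-fast with probability $o(1)$.

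If a procedure writes $y^*$ using at most $N$ drafts of each length, then every window is $N$-fast. Finally,
$$N=H^{(\alpha_*-\epsilon')(1-\epsilon')/(1-\alpha_*)+o(1)},$$
and taking $\epsilon'$ small enough completes the proof. ∎

## C Extensions and Limits of the Setup

### C.1 Extension to Whole Networks

Let $\mathcal N$ be any finite family of networks, such as all finite-precision weight settings of a transformer. Suppose their logits satisfy (1) and have absolute value at most $B$.

Take $b=0$, let $\phi$ list the logits of all the networks, and let $\Theta$ be the simplex. Averaging logits preserves (1) by convexity. Also $\|g_t\|_\infty\le BG$.

Replace projected gradient steps by exponential weights, whose regret is at most $BG\sqrt{2n\log|\mathcal N|}$. Lemmas B.1 and B.2 do not involve the norm of $\phi$. So the conclusions of Theorem 3.2 hold after
$$n=\lceil2B^2G^2\varepsilon^{-2}\log|\mathcal N|\rceil$$
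episodes. The resulting logit average competes with the best network in the family. This bounds the number of episodes, not the cost of evaluating the average.

### C.2 Shorter Tasks Are Needed

Let all problems share one unknown, uniformly random $y^*\in\{0,1\}^H$, with $H\ge2$. Give each pair of position and symbol its own logit in $[-\log H,0]$. Set the submit logit to $0$ and $M=1$. Then (1) holds with $\Gamma=H$.

Assign logit $0$ to the right symbols and $-\log H$ to the wrong ones. Every correct prefix then has score $0$, and the exponentiated scores at each level sum to at most $e$. By (2), the expected waste is $O(H^2)$.

With only tasks of length $H$, however, any $N$ submissions across training and testing include $y^*$ with probability at most $N2^{-H}$.

### C.3 Several Accepted Solutions

Suppose a problem may have several solutions, and task $h$ accepts the length-$h$ prefix of any of them.

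**Proposition C.1.** *If three solutions per problem are allowed, then unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time learner with output in $\Theta$ achieves the conclusions of Theorem 3.2 with a polynomial budget $K$. This holds even for $\rho=M=1$ and constant $\Gamma$.*

*Proof.* Take a 3-CNF formula with $N$ variables and $q$ clauses. Let $\Theta=[-1,1]^N$ and $H=N+q$. A problem is a uniformly random clause.

The first step selects one of the clause's three literals, each with logit $0$. After that, each unfinished draft has one available continuation. If the literal has sign $\sigma$ and variable $i$, this continuation has logit $\sigma\theta_i-1/2$. Submitting has logit $0$. All three chains are solutions, and (1) holds with $\Gamma=e^{3/2}$.

Suppose $\theta\in\{\pm1\}^N$ satisfies the formula. The chains of true literals have identical logits, so we may merge them into one chain by adding their first-step odds. Rejecting the other chains can only increase the waste. Scores rise by $1/2$ per step along the merged chain and fall by $3/2$ along the others. By (2), each phase has expected waste $O(1)$. Hence $\mathrm{OPT}=O(H)$.

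Conversely, suppose $\sigma\hat\theta_i\le0$ for all three literals of a clause. By the gambler's ruin formula, an excursion from the root reaches length $H$ with probability at most $e^{-(H-1)/2}$. Within waste $K$ there are at most $K+1$ excursions. For polynomial $K$ and large formulas, the length-$H$ task for this clause is therefore unsolved with probability at least $1/2$.

Run the learner with $U=O(H)$ and $\delta=1/(4q)$ on a satisfiable formula. The signs of $\hat\theta$ then violate at most $2q\delta=1/2$ clauses in expectation. So they form a satisfying assignment with probability at least $1/2$, which places 3-SAT in RP. ∎
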